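# The Cost of Reaching the Optimal Configuration in Online AutoML

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret guarantee of ChaCha takes effect once its oracle has proposed the optimal configuration. We determine how much data it takes to get that far. Suppose every suboptimal configuration has a proposal that is better by $\varepsilon$, and the base learners converge at the square-root rate. With $b$ live models, $\Theta(\varepsilon^{-2}+\varepsilon^{-3}/\log^2(2b))$ examples are necessary and sufficient. We give the corresponding rate for every convergence exponent, and show that the exponent in ChaCha's bound is minimax optimal for regret against the oracle's proposals. Storing examples helps only past a threshold. With polynomial computation and up to logarithms, the cost stays at $\varepsilon^{-3}$ until the buffer holds $\varepsilon^{-2}$ examples, and then falls to $\varepsilon^{-2}$.

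## 1 Introduction

**Motivation** Wu et al. (2021) introduced ChaCha to tune an online learner while it runs. An oracle proposes alternatives to the current champion, at most $b$ models are live, and a challenger is promoted when it wins by a clear margin. For base learners with regret $n^p$, their bound grows with the exponent $1/(2-p)$. It assumes that the optimal configuration is proposed within a constant number of oracle calls, and it absorbs everything before that moment into a constant. Three features of the setting can make this constant large.

1. The search is sequential. If each proposal gains $\varepsilon$, the optimum may be $1/\varepsilon$ proposals away.
2. Live models share one stream. Doubling $b$ doubles the number of comparisons, but supplies no new examples.
3. Examples are not kept. A configuration proposed late cannot be tested on data that arrived early.

For a fixed list of candidates, enough live models to cover the list remove the difficulty. With an oracle, the list depends on comparisons that have not yet been made.

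How much data does it take to reach the optimal configuration, and how much of it can be saved by running more live models or by storing examples?

### 1.1 What we do

In Section 2 we measure a configuration by how much the oracle can still improve it. Section 3 gives a search that spends spare live models on proposals of proposals. In Section 4 we prove that this search is minimax optimal up to a constant factor, for every horizon and every $b$. For fixed predictors, we also determine the effect of a replay buffer up to a factor of $\log^{3/2}T$.

The table shows the consequences for $p=1/2$, when an improvement of $\varepsilon$ is always on offer.

| Resources | Examples needed to find the optimum |
|---|---|
| Constant $b$ | $\Theta(\varepsilon^{-3})$ |
| $b=\varepsilon^{-\Theta(1)}$ | $\Theta(\varepsilon^{-3}/\log^2(1/\varepsilon))$ |
| $b=\exp(\varepsilon^{-\beta})$, with $0\le\beta\le1/2$ | $\Theta(\varepsilon^{-3+2\beta})$ |
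| Fixed predictors, polynomial computation, buffer below $\varepsilon^{-2}/\mathrm{polylog}(1/\varepsilon)$ | $\tilde\Theta(\varepsilon^{-3})$ |
| The same, with buffer above $\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon)$ | $\tilde\Theta(\varepsilon^{-2})$ |

Thus the whole search can cost as little data as one comparison. Live models alone achieve this only if there are exponentially many of them.

### 1.2 Related work

Hill climbing by statistical tests goes back at least to PALO (Greiner, 1996). The direct analysis of such methods spends $\tilde O(\varepsilon^{-2})$ fresh examples on each of $1/\varepsilon$ promotions. We know of no earlier matching lower bound, or account of the dependence on $b$. The tightness discussion of Wu et al. (2021) concerns the phase lengths in their own analysis and does not bound other algorithms. Nguyen et al. (2019) study noisy optimization on graphs under a convexity condition. Bowling and Zinkevich (2012) study an adversarial notion of regret against neighboring actions.

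Inspecting a whole ball at once is a standard way to parallelize local search with exact values (Brânzei et al., 2026). With noise, a longer step is also easier to verify, which produces our second factor of $\log b$. Stopping at a random iterate follows Ghadimi and Lan (2013). Our hard instances build on the LeadingOnes function (Droste et al., 2002) and on chain constructions in stochastic optimization (Arjevani et al., 2023). Revealing prefixes of a hidden string is a known proof device (see Liu, 2026). Karbasi and Larsen (2024) prove a related obstruction to parallel boosting.

Reuse of stored examples is the subject of adaptive data analysis (Blum and Hardt, 2015; Hardt, 2017). Gribelyuk et al. (2026) answer $k$ adaptive queries to accuracy $\alpha$ from $\tilde O(\sqrt k/\alpha+\alpha^{-2})$ examples by reweighting them. The upper bound in the last row of our table is essentially a consequence of their result. Our search may ask exponentially many queries, so we prove the variant we need, using reweighting together with the counting argument of Blum and Hardt. Our contribution on buffers is the lower bound and the resulting trade-off.

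## 2 Learning Setting

Examples $Z_1,Z_2,\dots$ are i.i.d. from an unknown distribution $P$. We identify a hypothesis with its loss function $f$, which takes values in $[0,1]$, and write $L(f)=Pf=\mathbb E f(Z)$.

A configuration $c$ has a class $\mathcal F_c$ with best loss $L_c^*=\inf_{f\in\mathcal F_c}L(f)$. Its learner, started from scratch, uses a hypothesis $f_{c,i}\in\mathcal F_c$ on its $i$-th example and satisfies

$$\mathbb E\sum_{i=1}^n\big(L(f_{c,i})-L_c^*\big)\le\kappa n^p\qquad\text{for all }n.\tag{1}$$

Here $\kappa\ge1$ and $1/2\le p<1$. This is an in-expectation form of the assumption of Wu et al., with a common complexity constant. If $\mathcal F_c$ is a singleton, we call $c$ a *fixed predictor*.

The search starts at $c_{\rm init}$. The oracle maps each configuration to a fixed set of at most $\Delta$ proposals, where $\Delta\ge3$. Let $\mathcal N_\rho(c)$ contain $c$ and everything reachable from it in at most $\rho$ proposals, so that $|\mathcal N_\rho(c)|\le(\Delta+1)^\rho$. Define

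$$g_\rho(c)=L_c^*-\min_{c'\in\mathcal N_\rho(c)}L_{c'}^*.$$

We call $g_1(c)$ the *gap* of $c$. An instance is *$\varepsilon$-improving* if every configuration that does not minimize $L^*$ has gap at least $\varepsilon$. This makes quantitative what Wu et al. ask of their oracle.

In each round, an algorithm chooses at most $b$ live learners and then observes their losses on the next example. A dropped learner is lost. Oracle calls and bookkeeping are free. Examples and learners are black boxes, seen only through these losses. Without such a restriction, the algorithm could simulate additional models and $b$ would have no meaning.

If the prediction in round $t$ is made by a live learner with configuration $c_t$ and hypothesis $f_t$, the *local regret* is

$$R(T)=\mathbb E\sum_{t=1}^T\Big(L(f_t)-\min_{c\in\mathcal N_1(c_t)}L_c^*\Big).$$

Its summand is the usual regret whenever $\mathcal N_1(c_t)$ contains the optimum.

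Implicit constants depend only on $p,\kappa,\Delta$. Throughout,

$$r=\frac1{1-p},\qquad h=\ln(2b),\qquad \Gamma(T,b)=T^{-1/r}+\frac{T^{-1/(r+1)}}{h}+(Th^2)^{-1/3}.$$

## 3 Method

### 3.1 Searching with live models

**Leaping over several promotions.** The procedure $\mathrm{Leap}(C,\rho,n)$ trains every configuration in $\mathcal N_\rho(C)$ from scratch on $n$ fresh examples. It returns the one with the smallest progressive validation loss, that is, the smallest average observed loss. The learners run simultaneously if they fit in $b$ slots. They will fail to fit only when $\rho=1$, and then they run one after another.

**Locating a small gap.** Long leaps find a ball in which little progress remains. Estimating every gap in that ball would be too expensive, so we halve the radius repeatedly.

> **Algorithm 1: $\mathrm{Zoom}(C,d,N)$**, where $d\le N$ is a power of two
>
> 1. For $\rho=d/2,d/4,\dots,1$: with probability $1/2$, set $C\leftarrow\mathrm{Leap}(C,\rho,\lceil N/\sqrt\rho\rceil)$.
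> 2. Return $C$.

> **Algorithm 2: $\mathrm{Search}(T,b)$**
>
> 1. Set $C\leftarrow c_{\rm init}$ and $N=\lfloor T/(9\Delta)\rfloor$. If $N=0$, return $C$.
> 2. Let $d$ be the largest power of two with $d\le N$ and $(\Delta+1)^d\le b$. Take $d=1$ if there is none.
> 3. Set $M=\lfloor\min\{N^{1/(r+1)},(N/d)^{1/3}\}\rfloor$. Draw $I$ uniformly from $\{0,\dots,M-1\}$.
> 4. Repeat $I$ times: $C\leftarrow\mathrm{Leap}(C,d,\lceil N/M\rceil)$.
> 5. Return $\mathrm{Zoom}(C,d,N)$.

### 3.2 Searching with stored examples

For fixed predictors we also consider a more generous model. The algorithm receives $T$ examples in order and holds at most $B$ at a time, including the current one. It chooses which to keep. It may make $W$ evaluations in total, adaptively, each of one configuration on one held example. Write $w=\ln W$.

The long leaps can now reuse their data, provided we correct the resulting bias. For an integer $J\ge2$, put

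$$\theta=2^{-J-1},\qquad M_j=2^{J-j},\qquad n=\lceil C_*w/\theta^2\rceil,$$

where $C_*$ is a large absolute constant. Store disjoint samples $S_1,\dots,S_J$ of size $n$, with empirical averages $\hat P_1,\dots,\hat P_J$. Maintain functions $U_1,\dots,U_{J-1}$, initially zero, and define

$$H_j=\sum_{i=j}^{J-1}U_i,\qquad a_j(f)=\hat P_j\big[(1+H_j)f\big].$$

Only their values on the stored examples are needed.

> **Algorithm 3: $\mathrm{Score}(f)$**
>
> 1. Test whether some $j<J$ has $|a_{j+1}(f)-a_j(f)|>3\theta$. If none does, return $a_1(f)$.
> 2. Take the smallest such $j$, and let $\sigma$ be the sign of $a_{j+1}(f)-a_j(f)$. Add $\theta\sigma f$ to $U_j$. This is a *correction of type $j$*.
> 3. If this is the $M_j$-th correction of type $j$ overall, abort. Otherwise go to step 1.

The buffered search makes $M_1$ leaps of radius $d$, each moving to the smallest score in the ball, with ties broken by a fixed rule. It then runs Zoom on fresh examples from the starting point of a uniformly random leap. After an abort it returns $c_{\rm init}$.

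## 4 Theory

Complete proofs are in Appendix A.

**Lemma 1.** *Fix $C$. Let $C'=\mathrm{Leap}(C,\rho,n)$ and $\eta(\rho,n)=\kappa n^{-1/r}+\sqrt{\rho\ln(\Delta+1)/n}$.*

**Claim 1.** $g_\rho(C)\le L_C^*-\mathbb EL_{C'}^*+\eta(\rho,n)$.

**Claim 2.** $g_\rho(C)+\mathbb Eg_\rho(C')\le g_{2\rho}(C)+\eta(\rho,n)$.

**Proposition 1.** *$\mathrm{Search}(T,b)$ uses at most $T$ examples and $b$ live models. Its output has expected gap $O(\Gamma(T,b))$.*

**Proof intuition of Proposition 1.** Take $p=1/2$ and $d\approx\log b$. Far from the optimum, a leap gains about $d\varepsilon$. Selecting among $e^{O(d)}$ candidates at that accuracy takes $d/(d\varepsilon)^2$ examples. There are $1/(d\varepsilon)$ leaps, for a total of $\varepsilon^{-3}/d^2$.

**Proposition 2.** *For all $T$ and $b$ there is a distribution over instances with the following properties. Each instance has a unique optimal configuration, and all other configurations have gap $\Omega(\Gamma(T,b))$. No algorithm with $T$ examples and $b$ live models outputs the optimum with probability above $3/5$. For $p=1/2$, all configurations can be fixed predictors.*

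**Proof intuition of Proposition 2.** We hide a path in a binary tree and reward agreement with it. If a correct step benefited all its descendants and their noise were independent, many live models could average the noise away. We therefore cut the path into blocks of length $\Theta(\log b)$. Inside a block, descendants inherit the noise along with the reward. The reward outlasts the block only if the whole block is correct.

**Theorem 1.** *The following rates are minimax optimal, uniformly in $b$.*

1. *The expected gap after $T$ examples is $\Theta(\Gamma(T,b))$.*
2. *For $\varepsilon$ below a constant, the number of examples needed to find the optimum of an $\varepsilon$-improving instance with probability $2/3$ is*
$$\Theta\Big(\varepsilon^{-r}+(\varepsilon h)^{-(r+1)}+\varepsilon^{-3}h^{-2}\Big).$$
3. *For $b\ge2$, the local regret is*
$$\Theta\Big(T^p+\frac{T^{1/(2-p)}}{\log b}+\Big(\frac T{\log b}\Big)^{2/3}\Big).$$

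**Remark 1 (Special cases of Theorem 1).** The exponent $1/(2-p)$ is optimal for local regret whenever $b=\exp(T^{o(1)})$. This statement concerns unrestricted search, in which the optimum need not appear within a constant number of oracle calls. For $p=1/2$, local regret $O(\sqrt T)$ is attainable if and only if $\log b=\Omega(T^{1/4})$. In that case the hard instances require no training, so neither faster learners nor saved models would help.

**Theorem 2.** *Consider fixed predictors in the model of Section 3.2, with $T\ge2$, $1\le B\le T$ and $W\ge T^4$. Put*

$$\Lambda=T^{-1/2}+\min\big\{(Tw^2)^{-1/3},\ (Bw)^{-1/2}\big\}.$$

*The minimax expected gap is $\Omega(\Lambda)$ and $O(\Lambda\log^{3/2}T)$. The lower bound holds on $\Omega(\Lambda)$-improving instances whose optimum is found with probability at most $3/5$.*

**Proof intuition of Theorem 2.** A stored example says nothing about a block until the search reaches that block. The algorithm therefore cannot tell which examples will be useful, and its buffer is worth only $B$ extra examples per block. This matters only when $B$ examples would solve a block by themselves. At that point reweighting lets one buffer solve all the blocks.

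## 5 Conclusion

When live models share a stream, the return on running more of them is polylogarithmic, and a replay buffer has essentially no effect until it is large enough to decide a comparison. These are worst-case results for black-box learners and a bounded number of proposals. We have not optimized the dependence on $\Delta$. Particular families, such as linear regression with ChaCha's feature-interaction oracle, may admit faster search.

## A Proof details

### A.1 Proof of Lemma 1

For $c\in\mathcal N_\rho(C)$, let $\hat L_c$ be its progressive validation loss, and let $Y_c=\frac1n\sum_iL(f_{c,i})-\hat L_c$. This is an average of martingale differences of conditional range at most $1$, so $\mathbb Ee^{sY_c}\le e^{s^2/(8n)}$. The maximal inequality for sub-Gaussian variables, which needs no independence, gives

$$\mathbb E\max_cY_c\le\sqrt{\rho\ln(\Delta+1)/(2n)}.$$

Let $c^\circ$ minimize $L^*$ on the ball. Every learner predicts within its class, so

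$$L_{C'}^*\le\hat L_{C'}+Y_{C'}\le\hat L_{c^\circ}+\max_cY_c.$$

Taking expectations and using (1) proves Claim 1.

Since $\mathcal N_\rho(C')\subseteq\mathcal N_{2\rho}(C)$, we have $g_\rho(C')\le L_{C'}^*-L_C^*+g_{2\rho}(C)$. Adding its expectation to Claim 1 proves Claim 2. ∎

### A.2 Proof of Proposition 1

The case $N=0$ is trivial. Zoom uses at most $\sum_\rho2N/\sqrt\rho\le7N$ examples. Step 4 uses at most $2N$ if the learners fit in the slots. Otherwise $d=1$, Zoom is empty, and step 4 uses at most $2(\Delta+1)N$. The total is at most $T$.

Let $C$ and $\tilde C$ be the configurations before and after the step of Zoom with radius $\rho$. Averaging over the coin and applying Claim 2,

$$\frac{\mathbb Eg_\rho(\tilde C)}\rho\le\frac{\mathbb Eg_{2\rho}(C)}{2\rho}+\frac{\eta(\rho,\lceil N/\sqrt\rho\rceil)}{2\rho}.$$

As $r\ge2$, the last term is $O(N^{-1/r}\rho^{-1/4})$. This is summable over powers of two, so

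$$\mathbb Eg_1\big(\mathrm{Zoom}(C,d,N)\big)\le g_d(C)/d+O(N^{-1/r}).\tag{2}$$

Let $C_0,\dots,C_M$ be the configurations that $M$ long leaps would visit. Since $M^{r+1}\le N$ and $dM^3\le N$, we have $\eta(d,\lceil N/M\rceil)=O(1/M)$. Claim 1 then telescopes:

$$\mathbb Eg_d(C_I)\le\frac{L_{C_0}^*-\mathbb EL_{C_M}^*}M+O(1/M)=O(1/M).$$

The expected gap is therefore $O(N^{-1/r}+1/(Md))$. If $d>N/2$, the second term is $O(1/N)$. Otherwise $(\Delta+1)^{2d}>b$, so $d=\Omega(h)$, and

$$\frac1{Md}\le\frac{2N^{-1/(r+1)}}d+2(Nd^2)^{-1/3}=O(\Gamma(T,b)).\qquad∎$$

### A.3 Proof of Proposition 2

We build one family for each term of $\Gamma$ and use the family with the largest gaps. For $p=1/2$, the second term is at most a constant times the third, so its family is not needed. By conditioning on its random seed, we may assume the algorithm is deterministic.

**The first term.** Take two configurations that propose each other. Both learners have constant loss $1/2$ on their first $T$ examples. One of them, chosen uniformly, then moves to loss $1/2-T^{-1/r}/2$. Each class consists of the hypotheses its learner uses. Condition (1) holds because $\min(n,T)\,T^{p-1}\le n^p$. The observations are independent of which configuration is better.

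For $p=1/2$, use instead the fixed predictors $Z$ and $1-Z$, where $Z$ is Bernoulli with mean $1/2\pm1/(20\sqrt T)$ and the sign is uniform. The two laws of the stream have KL divergence at most $17/400$. By Pinsker's inequality, the success probability is at most $3/5$.

**The tree.** The other two families have integer parameters $m$ and $d$. Put $D=md$ and $\alpha=1/(4D)$. Configurations are binary strings of length at most $D$. The initial string is empty, and the oracle proposes the parent and the children. The algorithm may know the whole tree.

The optimum is a uniform $X\in\{0,1\}^D$. Write $j_x(v)$ for the length of the longest common prefix of $x$ and $v$.

**The second term.** Let $m$ be the smallest power of two with $m\lfloor m^r\rfloor\ge T$. Then $m=O(T^{1/(r+1)})$, and we may increase $T$ to $m\lfloor m^r\rfloor$. Set

$$L_v^*=\tfrac12+\alpha|v|-2\alpha j_X(v),$$

and let $\mathcal F_v$ contain the constants in $[L_v^*,1]$. A proper prefix of $X$ has a child that is better by $\alpha$. A string that is not a prefix has a parent that is better by $\alpha$.

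A learner making its $n$-th prediction is *mature* if $n>m^r$. Otherwise its *stage* is the largest $i\ge0$ with $n\le(m/2^i)^r$. A mature learner has loss $L_v^*$. In stage $i$, the loss is given by the same formula with $j_X(v)$ rounded down to a multiple of $2^id$. The excess loss is at most $2^i/(2m)\le n^{p-1}/2$, which implies (1).

We encode a run while maintaining a prefix $x$ of $X$, initially empty. Divide time into $m$ windows of length $\lfloor m^r\rfloor$.

- In the first round of each window, record a live slot maximizing $j_X(v)$. Extend $x$ to that length if it is shorter, and record $|x|$.
- When a learner enters stage $i$, check whether its rounded value of $j_X(v)$ exceeds $|x|$. If so, mark the check as successful, extend $x$ to that length, and record $|x|$.

Simultaneous events are processed in a fixed order. Every extension of $x$ is a prefix of the live configuration concerned, so it can be recovered from the code.

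A learner that is mature during a window was live in its first round. Hence every live learner's value of $j_X(v)$, rounded if the learner is not mature, is at most $|x|$. Its loss is therefore unchanged if $j_X(v)$ is replaced by $j_x(v)=\min\{j_X(v),|x|\}$. By induction, the code determines all observations and the output.

We now count codes. A learner entering stage $i$ has occupied a slot for more than $(m/2^{i+1})^r$ rounds, including the current one. There are thus at most $bm2^{(i+1)r}$ checks for stage $i$. At most $m/2^i$ succeed, since they produce distinct positive multiples of $2^id$. The successful checks for stage $i$ can be chosen in at most

$$\big(eb\,2^{(i+1)r+i}\big)^{m/2^i}$$

ways. The recorded slots have at most $b^m$ possibilities. The recorded lengths, padded to $3m$ entries, form a nondecreasing sequence in $\{0,\dots,D\}$. There are at most $\binom{D+3m}{3m}\le(e(d+1))^{3m}$ such sequences.

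The logarithm of the number of codes is consequently at most

$$m\big(3\ln b+3\ln(d+1)+3r+8\big).$$

Choose $d=\Theta(h)$ so that the bracket is at most $(d-1)\ln2$. The algorithm then has at most $2^{D-1}$ possible outputs and succeeds with probability at most $1/2$. Every suboptimal configuration has gap at least $\alpha=\Omega(T^{-1/(r+1)}/h)$.

**The third term.** Put $\gamma=d\alpha=1/(4m)$ and $\lambda=1/(2d)$. For a string $x$ whose length is a multiple of $d$, an example from $P_x$ consists of independent bits:

- For each nonempty string $u$, an *edge bit* $e_u$. Its mean is $(1-\lambda)(1-\alpha)$ if $u$ is a prefix of $x$, and $1-\lambda$ otherwise.
- For each string $v$, a *node bit* $\beta_v$, with mean $\frac12-\gamma\lfloor j_x(v)/d\rfloor\in[\frac14,\frac12]$.

The true distribution is $P_X$. Configuration $v$ is the fixed predictor

$$f_v=\frac14\Big(\prod_u\frac{e_u}{1-\lambda}+\beta_v+\frac{\alpha|v|}4\Big),$$

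where $u$ ranges over prefixes of $v$ longer than $d\lfloor|v|/d\rfloor$. The product is at most $(1-\lambda)^{-d}\le2$, so $f_v\in[0,1]$. With $s(v)=(j_X(v)-d\lfloor|v|/d\rfloor)_+$,

$$4L(f_v)=(1-\alpha)^{s(v)}+\tfrac12-\gamma\lfloor j_X(v)/d\rfloor+\alpha|v|/4.$$

Every $v\ne X$ has a proposal that lowers this expression by at least $\alpha/4$.

- If $v$ is not a prefix of $X$, move to its parent. This preserves $j_X$, does not decrease $s$, and saves $\alpha/4$.
- If $v$ is a proper prefix, move to the next prefix, at a cost of $\alpha/4$ in the last term. When the new length is not a multiple of $d$, the first term falls by $\alpha(1-\alpha)^{s(v)}\ge3\alpha/4$. When it is, the first term rises by at most $(d-1)\alpha$ and the third falls by $d\alpha$.

Hence

$$g_1(v)\ge\frac1{64md}\qquad\text{for all }v\ne X.\tag{3}$$

Evaluating $v$ is said to *expose* $\beta_v$ and the edge bits of all nonempty prefixes of $v$. These bits determine its loss. Let $x$ be a prefix of $X$ whose length is a multiple of $d$, and call

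$$k(v)=\big(\lfloor j_X(v)/d\rfloor-|x|/d\big)_+$$

the *lead* of $v$. The inequality $\mathrm{KL}(\mathrm{Ber}(a)\Vert\mathrm{Ber}(a'))\le(a-a')^2/(a'(1-a'))$ bounds the divergence of each bit under $P_X$ from its law under $P_x$:

- An edge bit contributes zero unless it belongs to a prefix of $X$ longer than $x$. In that case it contributes at most $2d\alpha^2$, which is $2\gamma^2$ per block of $d$ edges.
- A node bit $\beta_v$ contributes at most $6\gamma^2k(v)^2$.

We add *announcements* to the transcript of exposed bits. Start with $x$ empty. Once the live set of round $t$ is chosen, let $k_t$ be its largest lead. With probability

$$\pi_t=\min\{1,\ b\gamma^2k_t^2\},$$

announce $k_t$ and the first slot attaining it, and extend $x$ by $k_t$ blocks along that slot's configuration. Then expose the round's bits. Let $\mathbb P_X$ be the law of this transcript.

Define a reference law $\mathbb Q$ that does not depend on $X$. In each round it announces each pair of a slot and an integer $k\ge1$ with probability $\gamma^2b^{-1}2^{-k}$, and is otherwise silent. It updates $x$ in the same way, ignoring impossible extensions, and draws the exposed bits from $P_x$.

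Condition on $X$ and the past. The announcement contributes divergence at most

$$\pi_t\ln\frac{\pi_tb\,2^{k_t}}{\gamma^2}+\ln\frac1{1-\gamma^2}\le\pi_t(2\ln b+2k_t)+2\gamma^2,$$

using $\pi_t\le b\gamma^2k_t^2$ and $k^22^k\le e^{2k}$.

If the largest remaining lead is $k$, the exposed bits contribute at most

$$2(k+1)\gamma^2+6b\gamma^2k^2\le2\gamma^2+8b\gamma^2k^2.$$

After an announcement, $k=0$. Otherwise $k=k_t$. Since $(1-\pi_t)b\gamma^2k_t^2\le\pi_t$, the expected contribution of the bits is at most $2\gamma^2+8\pi_t$.

At most $m$ blocks are ever announced, so $\mathbb E\sum_t\pi_t\le\mathbb E\sum_t\pi_tk_t\le m$. The chain rule gives

$$\mathrm{KL}(\mathbb P_X\Vert\mathbb Q)\le\frac T{4m^2}+m(2\ln b+10).$$

Fano's inequality states that, for any reference law,

$$\Pr(\text{output}=X)\le\frac{\mathbb E_X\mathrm{KL}(\mathbb P_X\Vert\mathbb Q)+\ln2}{md\ln2}.\tag{4}$$

Take $d=\lceil12\ln b+66\rceil$ and $m=\lceil(2T/d)^{1/3}\rceil$. The numerator is at most $md/8+md/6$, so the success probability is below $1/2$. If $d\le T$, the gaps in (3) are $\Omega((Th^2)^{-1/3})$. If $d>T$, the third term of $\Gamma$ is $O(1/T)$ and the first family covers it. ∎

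### A.4 Proof of Theorem 1

Part 1 follows from the two propositions.

On an $\varepsilon$-improving instance, Markov's inequality shows that Search fails with probability $O(\Gamma(T,b)/\varepsilon)$. Conversely, Proposition 2 excludes success probability $2/3$ when $\Gamma(T,b)$ exceeds a sufficiently large multiple of $\varepsilon$. Solving for $T$ proves part 2.

For part 3, we have $R(T)\ge\sum_t\mathbb Eg_1(c_t)$. Each $c_t$ is computed from at most $T$ examples, so Proposition 2 gives $R(T)=\Omega(T\Gamma(T,b))$.

For the upper bound, use epochs of length $2^e$. In each epoch, run $\mathrm{Search}(2^e,b-1)$. In the remaining slot, start the previous epoch's output from scratch and predict with it, using $c_{\rm init}$ in the first epoch. By (1) and Proposition 1, epoch $e$ costs $O(2^e\Gamma(2^e,b))$. Each of the three terms grows geometrically in $e$. The total is $O(T\Gamma(T,b))$, which is the stated expression. ∎

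### A.5 Proof of Theorem 2

**Lower bound.** The two Bernoulli predictors of Section A.3 give the term $T^{-1/2}$, even with unlimited storage. For the other term, use the third family with new values of $m$ and $d$.

Before each evaluation, announce the configuration's lead whenever it is positive, and extend $x$ accordingly. The reference law announces each $k\ge1$ with probability $2^{-k}/W$. It draws each bit from the current $P_x$ when that bit is first exposed, and reuses the recorded value afterwards.

There are at most $W$ evaluations, and the announced leads sum to at most $m$. Announcements and silences therefore contribute divergence at most

$$m\ln W+m\ln2+W\ln\frac1{1-1/W}\le m(w+3).$$

Every evaluation now takes place with lead zero. The only newly exposed bits whose laws differ are the edge bits of $X$ in the block immediately after $x$. For each value of $x$, each example contributes at most $2\gamma^2$, however often it is evaluated.

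While $x$ is unchanged, the accessible examples are the at most $B$ already held and those that arrive. The prefix $x$ takes at most $m$ values other than $X$. Hence there are at most $T+mB$ relevant pairs of a prefix and an example, and

$$\mathrm{KL}(\mathbb P_X\Vert\mathbb Q)\le\frac{T+mB}{8m^2}+m(w+3).$$

Take

$$d=\lceil6w+24\rceil,\qquad m=\big\lceil\max\{(2T/d)^{1/3},(2B/d)^{1/2}\}\big\rceil.$$

The numerator of (4) is again at most $md/8+md/6$. If $d\le T$, then (3) gives gaps of order at least $\min\{(Tw^2)^{-1/3},(Bw)^{-1/2}\}$. If $d>T$, this minimum is $O(1/T)$ and the two Bernoulli predictors suffice.

**Upper bound.** Proposition 1 with $b=\lfloor W/T\rfloor$ gives $O(T^{-1/2}+(Tw^2)^{-1/3})$. It remains to obtain the term involving $B$. We may assume that $T$ exceeds a constant.

Put $N=\lfloor T/14\rfloor$. Let $d$ be the largest power of two with $d\le N$ and $(\Delta+1)^d\le\sqrt W$. If $d>N/2$, Zoom alone suffices by (2). Otherwise $d=\Omega(w)$, and by (2) it is enough to find $C$ with

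$$\mathbb Eg_d(C)=O\big(\sqrt{w/B}\,\log^{3/2}T\big).\tag{5}$$

Choose the largest $J\ge2$ for which the parameters of Section 3.2 satisfy $Jn\le B/2$. If there is none, then $B=O(w)$ and $c_{\rm init}$ satisfies (5). Otherwise $J=O(\log T)$, $M_1\le T$, and maximality gives $\theta=O(\sqrt{Jw/B})$. The buffered search, including Zoom, uses at most $T$ examples and $T^2\sqrt W\le W$ evaluations.

*Counting runs.* Fix $j\ge2$ and condition on $S_1,\dots,S_{j-1}$. List the corrections of type at least $j-1$. There are at most $4M_j$ of them. Describe each by its type, its sign, and the index of the test in step 1 that caused it. There are $W^{O(1)}$ such descriptions.

The list determines the run. At an unlisted test, either a correction of type at most $j-2$ occurs or $a_1(f)$ is returned. Which one happens, and its result, are determined by $a_1(f),\dots,a_{j-1}(f)$. For $j=1$, list all corrections and the winners of the $M_1$ leaps.

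Thus, for every $j$, the tuple $(U_1,\dots,U_{J-1},f)$ always lies in a set of size at most $\exp(C_0M_jw)$ that depends only on $S_1,\dots,S_{j-1}$. Here $C_0$ is absolute, and the state at an abort is included.

*Concentration.* Let $y_j=(C_0+5)M_jw$ and $C_*=50(C_0+5)$, so that $y_j/n\le M_j\theta^2/50$. Since $M_1\theta=1/4$, all the functions $U_j$ and $H_j$ are bounded by $1/2$ in absolute value. For a fixed $u$ with $|u|\le1$, Bernstein's inequality gives, with probability at least $1-2e^{-y}$,

$$|(\hat P_i-P)u|\le\sqrt{2yPu^2/n}+2y/n\le Pu^2/16+10y/n.\tag{6}$$

We take a union bound over the sets just counted, in three ways:

- At level $y_j$, apply (6) to $U_j$ on $S_j$ and $S_{j+1}$, and to $U_j^2$ on $S_j$.
- At level $y_1$, apply (6) to $H_{j+1}f$ on $S_j$ and $S_{j+1}$.
- At level $y_J$, apply Hoeffding's inequality to $f$ on $S_J$.

With probability at least $1-1/W$, the following hold throughout the run for all $j<J$:

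$$\Phi_j:=(\hat P_j-\hat P_{j+1})U_j+\tfrac12\hat P_jU_j^2\ \ge\ \tfrac14PU_j^2-\tfrac12M_j\theta^2,\tag{7}$$

$$|(\hat P_j-\hat P_{j+1})(H_{j+1}f)|\le\tfrac18PH_{j+1}^2+\theta/10,\tag{8}$$

$$|\hat P_Jf-Pf|\le\theta.\tag{9}$$

*Bounding the corrections.* Work on this event, and let $k_j$ count the corrections of type $j$ so far. We show by induction that $\Phi_j\le-k_j\theta^2$ for every $j$. This holds initially. Whenever it holds, (7) gives

$$k_j\le M_j/2,\qquad PU_j^2\le2M_j\theta^2.$$

By the triangle inequality in $L_2(P)$,

$$PH_i^2\le\frac{2M_1\theta^2}{(1-2^{-1/2})^2}\le6\theta\qquad\text{for every }i.$$

The right side of (8) is therefore at most $\theta$.

Suppose the next correction has type $j$, and write $u=\sigma f$. It changes only $\Phi_j$, and does so by

$$\theta\Big[a_j(u)-a_{j+1}(u)-(\hat P_j-\hat P_{j+1})(H_{j+1}u)\Big]+\tfrac12\theta^2\hat P_ju^2\ \le\ \theta(-3\theta+\theta)+\tfrac12\theta^2\ <\ -\theta^2.$$

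This completes the induction. In particular $k_j\le M_j/2$ always, so there is no abort.

When Score returns, consecutive estimates differ by at most $3\theta$, and $a_J=\hat P_J$. By (9), every score is within $3J\theta$ of the true loss. Each leap therefore satisfies

$$g_d(C_i)\le L_{C_i}^*-L_{C_{i+1}}^*+6J\theta.$$

Averaging over the $M_1$ leaps and including the failure event,

$$\mathbb Eg_d(C)\le1/M_1+6J\theta+1/W=O(J\theta).$$

This proves (5). An abort, which skips Zoom, adds at most $1/W$ to the final expected gap. ∎
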